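\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathcal{I}_m}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\bm{1}}
\newcommand{\risk}{\mathfrak{A}_\varepsilon^{\mathcal{I}_m,j}}
\newcommand{\best}{\mathfrak{A}^{\star}}
\newcommand{\kap}{\kappa_{\varepsilon/2}}
\newcommand{\AVAR}{\textup{AV@R}}

\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\title{\LARGE \bf Exact Limits on the Risk of Cascading Failures in Time-Delay Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

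\begin{document}
\maketitle

\begin{abstract}
We study the smallest risk of cascading failure that can be reached by choosing the symmetric nonnegative gains of a noisy time-delay consensus network with $n$ agents. Risk is the Average Value-at-Risk of one agent's deviation, given the deviations of $m$ others. A recent lower bound of Liu, Pandey, Somarakis, and Motee treats $m=1$ and is zero for negatively correlated agents. We prove a positive bound for every $m\le n-2$, given by a scalar convex program. For $m\le n-3$ and any nonzero observation, it is the exact infimum over all connected stable networks. This exactness can fail at $m=n-2$. Under the stability margin of the earlier work, we find the exact value for $m=1$ and each sign of the correlation, and an explicit optimal graph for up to $2n/5$ failures of common sign and comparable size. The main tool is a covariance assignment theorem that uses nearly unstable modes on unobserved agents. When all remaining agents must be protected together, a uniformly weighted complete graph is optimal.
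\end{abstract}

\section{Introduction}

Robot teams and sensor networks often coordinate by averaging information that arrives late. Noise keeps the agents from agreeing exactly, and the delay keeps the designer from suppressing the noise with large gains. Some agents will therefore stray far from the group. Since the network correlates the deviations, each such failure changes the risk faced by the other agents.

A designer needs to know how small this conditional risk can be made. A lower bound can rule out a safety specification, but it leaves open every specification above the bound. To decide these, one needs networks that match the bound. The difficulty is that the covariance is a nonlinear function of a Laplacian matrix, whose off-diagonal entries must be nonpositive.

This paper supplies matching bounds and networks for the rendezvous model of Liu, Pandey, Somarakis, and Motee \cite{liu2026}, in which risk is measured by the Average Value-at-Risk ($\AVAR$).

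\textit{Our Contributions:} Suppose that $m\le n-2$ of the $n$ agents are observed, with a nonzero vector of deviations.
\begin{itemize}
\item We give a positive lower bound on the risk of any other agent. Without a stability margin, the bound is the exact infimum if $m\le n-3$ or $m=1$ (Theorem~\ref{thm:main}). It need not be exact if $m=n-2\ge2$ (Lemma~\ref{lem:outside}).
\item Under the margin used in \cite{liu2026}, we give an optimal graph when $m\le 2n/5$ and the observations have a common sign, none exceeding $3/2$ times their mean in magnitude. For $m=1$ we find the exact limit for each sign of the correlation (Corollary~\ref{cor:single}).
\item We characterize the covariance matrices that stable networks can assign to a group of fewer than $n/2$ agents (Theorem~\ref{thm:assign}).
\item Without a margin, we find the exact limits for protecting at most $n-m-2$ agents, for protecting all $n-m$ agents, and for range-bounded information (Theorems~\ref{thm:group} and~\ref{thm:range}).
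\end{itemize}

\noindent\textit{Relation to Prior Work:}
The closest result is \cite[Theorem~5]{liu2026}, recalled in \eqref{eq:old}. It is a lower bound for one failure and comes with no matching networks. Corollary~1 of that paper optimizes over complete graphs only. The conditional risk of a given network was studied in \cite{liu2022,liu2023}, and Pandey and Motee \cite{pandey2025} bound a different, distributionally robust functional for one failure.

Limits on unconditional fluctuations are due to Hunt, Korniss, and Szymanski \cite{hunt2010}, Ghaedsharaf et al.\ \cite{ghaedsharaf2018}, and Somarakis et al.\ \cite{somarakis2019}. In particular, the covariance floor in \eqref{eq:band} and the complete graph that attains it are contained in \cite[Theorem~4.1]{ghaedsharaf2018}. Our lower bounds use the standard argument for the Kantorovich inequality (see \cite{marshall1990}) and an inequality of \v{S}id\'ak \cite{sidak1967}. Covariance assignment by unstructured, delay-free feedback goes back to Hotz and Skelton \cite{hotz1987}. Here the feedback must be a delayed Laplacian.

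The appendix contains the proofs.

\section{Mathematical Notation}

The vectors $\bm e_1,\dots,\bm e_n$ form the standard basis of $\R^n$, and $\one_n$ is their sum. The matrix $M_n=I_n-\frac1n\one_n\one_n^\top$ projects onto $\one_n^\perp$. For an index set $\V$, we write $\one_\V$ for its indicator vector and $A_\V$ for the corresponding principal submatrix of $A$. The norm is Euclidean, $\preceq$ is the semidefinite order, and $a_+=\max\{a,0\}$.

Gains $k_{il}=k_{li}\ge0$ define a weighted graph. Its Laplacian $L$ has off-diagonal entries $-k_{il}$ and zero row sums. The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $\bm q_1=\one_n/\sqrt n,\bm q_2,\dots,\bm q_n$.

Throughout, $Z\sim\N(0,1)$ has density $\varphi$. The mean of $Z$ on its upper tail of probability $\varepsilon$ is denoted by $\kappa_\varepsilon$, so that $\kappa_\varepsilon<\kap$.

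\section{Problem Statement}

A team of $n\ge3$ agents negotiates a meeting time. The vector $\bm x_t$ of their current proposals obeys
\begin{equation}\label{eq:dyn}
\mathrm d\bm x_t=-L\,\bm x_{t-\tau}\,\mathrm dt+b\,\mathrm d\bm w_t ,
\end{equation}
with a deterministic initial function. Here $\bm w_t$ is a standard Brownian motion in $\R^n$. The delay $\tau>0$ and the noise level $b>0$ are fixed, and the designer chooses $L$.

\begin{assumption}\label{asp}
The graph is connected and $\lambda_n\tau<\pi/2$.
\end{assumption}

Under this assumption, the deviations $M_n\bm x_t$ converge in law to a Gaussian vector $\bar{\bm y}$ \cite{somarakis2019}. Agent $i$ fails if $|\bar y_i|$ exceeds a tolerance $c>0$.

Let $\I$ be a set of $m$ agents observed at $\bar{\bm y}_{\I}=\bm y_f$, and let $\J$ be the set of the other $r=n-m$ agents. We always assume
\[
1\le m\le n-2,\qquad \bm y_f\ne0,\qquad \one_m^\top\bm y_f\ge0 .
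\]
The last condition is a normalization, since $\bm y_f$ and $-\bm y_f$ give the same risk. The case $m=n-1$ is omitted because the deviations sum to zero, so the remaining one is then known.

\begin{definition}
Fix $\varepsilon\in(0,1)$ and $j\in\J$. The cascading risk $\risk$ is the mean of $|\bar y_j|$ on its upper tail of probability $\varepsilon$, under the conditional law given $\bar{\bm y}_{\I}=\bm y_f$.
\end{definition}

The \emph{problem} is to find the infimum of $\risk$ over $L$. The network may depend on $\I$, $j$, and $\bm y_f$ unless we state otherwise.

Section~\ref{sec:prelim} collects facts about the covariance and the risk measure. Section~\ref{sec:stat} describes the statistics that networks can produce, and Section~\ref{sec:limits} turns this description into limits on risk. Section~\ref{sec:case} evaluates the limits in examples.

\section{Preliminary Results}\label{sec:prelim}

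\subsection{Steady-State Statistics and Stability Margins}

The following facts are known \cite{ghaedsharaf2018,somarakis2019}; see also \cite[Lemma~1]{liu2026}.

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{asp}, $\bar{\bm y}\sim\N(0,\Sigma)$ with
\[
\Sigma=b^2\tau\sum_{k=2}^n f(\lambda_k\tau)\bm q_k\bm q_k^\top,\quad
f(x)=\frac{\cos x}{2x(1-\sin x)} .
\]
Let $\omega=0.73908\ldots$ solve $\cos\omega=\omega$. The function $f$ is strictly decreasing on $(0,\omega]$, strictly increasing on $[\omega,\pi/2)$, and unbounded at both ends.
\end{lemma}

We write $\Sigma=[\sigma_{il}]$, $\sigma_i^2=\sigma_{ii}$, and
\[
\underline f=f(\omega)\approx1.5319,\quad s=b\sqrt{\tau\underline f},\quad
\sigma_{\min}=s\sqrt{\tfrac{n-1}{n}} .
\]
Let $\psi:[1,\infty)\to[\omega,\pi/2)$ be the inverse of the increasing branch of $f/\underline f$.

Let $\G_\infty$ be the set of Laplacians satisfying Assumption~\ref{asp}. For $1<\nu<\infty$, the subset $\G_\nu$ consists of those with $f(\lambda_k\tau)\le\nu\underline f$ for all $k\ge2$. A finite $\nu$ is thus a stability margin. Every member of $\G_\infty$ lies in some $\G_\nu$ with $\nu$ finite, and on $\G_\nu$,
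\begin{equation}\label{eq:band}
s^2M_n\preceq\Sigma\preceq\nu s^2M_n .
\end{equation}
The complete graph with gains $\omega/(n\tau)$ has Laplacian $L_{\rm c}=(\omega/\tau)M_n$ and covariance $s^2M_n$.

The margin in \cite{liu2026} is $\lambda_k\tau\in\bar S=[10^{-3},\pi/2-10^{-3}]$ for $k\ge2$. Such networks lie in $\G_{\bar\nu}$, where $\bar\nu=\bar f/\underline f\approx415.8$ and\footnote{The value $6.3666\times10^3$ printed for $\bar f$ in \cite{liu2026} corresponds to a margin of $10^{-4}$. Corollary~\ref{cor:single} holds for either margin, with the corresponding $\bar\nu$.}
\[
\bar f=\max_{\bar S}f=f(\pi/2-10^{-3})\approx637.0 .
\]

\subsection{Risk Measures}

For an integrable random variable $X$ with a continuous law, Rockafellar and Uryasev \cite{rockafellar2002} show that
\begin{equation}\label{eq:ru}
\AVAR_\varepsilon(X)=\min_{\gamma\in\R}\big\{\gamma+\varepsilon^{-1}\E(X-\gamma)_+\big\},
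\end{equation}
with the minimum attained where $\Pro(X>\gamma)=\varepsilon$. For $\sigma>0$, put
\[
\Phi(\mu,\sigma)=\AVAR_\varepsilon(|\mu+\sigma Z|).
\]
If the conditional law of $\bar y_j$ is $\N(\tilde\mu,\tilde\sigma^2)$, then $\risk=\Phi(\tilde\mu,\tilde\sigma)$. A formula for $\Phi$ in terms of the error function is given in \cite[Theorem~2]{liu2026}.

\begin{lemma}\label{lem:phi}
The function $\Phi$ is convex, continuously differentiable, positively homogeneous, and even in $\mu$. The derivative $\partial_\sigma\Phi$ is positive, and $\partial_\mu\Phi$ has the sign of $\mu$. Moreover,
\[
\max\{|\mu|,\kap\sigma\}\le\Phi(\mu,\sigma)\le|\mu|+\kap\sigma .
\]
\end{lemma}

In \cite{liu2026}, an $\AVAR$ value $\mathfrak A$ is reported through the risk level
\[
\mathcal A=\begin{cases}
0&\text{if }\mathfrak A\le c/\alpha,\\
\frac{\alpha\mathfrak A-c}{c-\mathfrak A}&\text{if }c/\alpha<\mathfrak A<c,\\
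\infty&\text{if }\mathfrak A\ge c,
\end{cases}
\]
where $\alpha>1$. This map into $[0,\infty]$ is continuous and nondecreasing, so it commutes with infima. We therefore state all limits for $\mathfrak A$.

\section{Attainable Steady-State Statistics}\label{sec:stat}

\subsection{Covariance Assignment for a Group of Agents}

By \eqref{eq:band}, every group $\V$ of agents has $\Sigma_\V\succeq s^2(M_n)_\V$. Our first result is a converse. Each agent outside the group, after the first, allows one more rank in the difference.

\begin{theorem}\label{thm:assign}
Let $\V$ be a nonempty proper subset of the agents, and let $D\succeq0$ be indexed by $\V$ with
$\operatorname{rank}D\le n-|\V|-1$. Then some $L\in\G_\infty$ with all gains positive satisfies
\[
\Sigma_\V=s^2\big((M_n)_\V+D\big).
\]
In particular, if $|\V|<n/2$, the attainable matrices $\Sigma_\V$ are exactly those with $\Sigma_\V\succeq s^2(M_n)_\V$.
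\end{theorem}

The construction concentrates nearly unstable modes on agents outside $\V$. These modes have very small entries on $\V$, which keeps the gains positive. They also have very large variances, which lets them contribute $D$. For example, $|\V|=n-2$ and $D=\frac1n\one_{n-2}\one_{n-2}^\top$ make $n-2$ agents independent, each with variance $s^2$.

When a margin is prescribed, we use networks with two distinct nonzero eigenvalues.

\begin{lemma}\label{lem:two}
Let $1<\nu<\infty$, and let $\bm z\perp\one_n$ be a unit vector with $z_iz_l\ge-\frac{15}{8n}$ for all $i\ne l$. Then
\[
L_\nu(\bm z)=\tau^{-1}\big(\psi(\nu)M_n-(\psi(\nu)-\omega)\bm z\bm z^\top\big)
\]
belongs to $\G_\nu$, and $\Sigma=s^2\big(\nu M_n-(\nu-1)\bm z\bm z^\top\big)$.
\end{lemma}

\subsection{Conditional Mean and Variance}

The observation enters through the scalars
\begin{align*}
\mu_0&=-\one_m^\top\bm y_f/r, & R&=\sqrt{\|\bm y_f\|^2+r\mu_0^2},\\
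\rho&=\sqrt{1-1/r}, & \beta_0&=|\mu_0|/(\rho R).
\end{align*}
The Cauchy--Schwarz inequality gives $R^2\ge nr\mu_0^2/m$. Hence
\begin{equation}\label{eq:beta0}
\beta_0^2\le\frac{m}{n(r-1)}<1,\qquad \rho^2(1+\beta_0^2)\le\frac{n-1}{n},
\end{equation}
and both weak inequalities are equalities when all entries of $\bm y_f$ agree.

Let $\bm u\in\R^n$ equal $\bm y_f/R$ on $\I$ and $\mu_0/R$ on $\J$, and let
\[
\bm v=\rho^{-1}(\bm e_j-\one_\J/r).
\]
These are orthonormal vectors in $\one_n^\perp$. We describe the conditional law of $\bar y_j$ by the pair $(\beta,\theta)$ defined by
\begin{equation}\label{eq:coord}
\tilde\mu=\rho R(\beta-\beta_0),\qquad\tilde\sigma^2=s^2\rho^2\theta .
\end{equation}
The network $L_{\rm c}$ gives $(\beta,\theta)=(0,1)$, so its conditional mean is $\mu_0$.

\begin{definition}
The observation is \emph{balanced} if $m\le2n/5$ and every entry of $\bm y_f$ lies in $[0,\frac{3}{2m}\one_m^\top\bm y_f]$.
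\end{definition}

A single failure is always balanced, and so are $m\le2n/5$ equal failures. For finite $\nu$ and $|\beta|\le(\nu-1)/(2\sqrt\nu)$, let
\[
\theta_\nu(\beta)=\tfrac12\Big(\nu+1-\sqrt{(\nu-1)^2-4\nu\beta^2}\Big).
\]
This is the smaller root $\theta$ of $(\theta-1)(1-\theta/\nu)=\beta^2$. Its limit as $\nu\to\infty$ is $\theta_\infty(\beta)=1+\beta^2$, defined on $\R$. We have $\theta_\nu\ge\theta_\infty$, strictly when $\beta\ne0$.

\begin{theorem}\label{thm:region}
Let $j\in\J$.

\noindent\textup{(i)} If $L\in\G_\nu$ with $\nu$ finite, then
\begin{equation}\label{eq:ellipse}
\beta^2\le(\theta-1)(1-\theta/\nu),
\end{equation}
and so $\theta\ge\theta_\nu(\beta)$. Every $L\in\G_\infty$ gives a pair in
\[
\mathbb W=\{(\beta,\theta):\theta>1+\beta^2\}\cup\{(0,1)\}.
\]

\noindent\textup{(ii)} If $m\le n-3$, every pair in $\mathbb W$ is produced by some $L\in\G_\infty$. A single network can produce it at all agents of any prescribed $\T\subset\J$ with $|\T|\le r-2$.

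\noindent\textup{(iii)} Suppose that $8\le\nu<\infty$ and the observation is balanced. For $0\le p\le\frac54\beta_0$, the networks
\begin{equation}\label{eq:design}
L_\nu\Big(\frac{\bm v-p\bm u}{\sqrt{1+p^2}}\Big)
\end{equation}
belong to $\G_\nu$ and satisfy $\theta=\theta_\nu(\beta)=1+p\beta$. Their values of $\beta$ cover an interval $[0,\beta_1]$ with $\beta_1>\beta_0$.
\end{theorem}

A designer can therefore move the conditional mean toward zero, but only by accepting a larger conditional variance.

\section{Time-Delay Induced Exact Limits on Cascading Risk}\label{sec:limits}

\subsection{Best Achievable Risk with Multiple Failures}

For $1<\nu\le\infty$, define on the domain of $\theta_\nu$
\begin{equation}\label{eq:F}
\begin{aligned}
F_\nu(\beta)&=\rho\,\Phi\Big(R(\beta-\beta_0),\,s\sqrt{\theta_\nu(\beta)}\Big),\\
\best_\nu&=\min_\beta F_\nu(\beta).
\end{aligned}
\end{equation}
The next lemma shows that this minimum can be found by a one-dimensional search.

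\begin{lemma}\label{lem:F}
The function $F_\nu$ is strictly convex and has a unique minimizer $\beta_\nu^\star$. If $\beta_0=0$, then $\beta_\nu^\star=0$. If $\beta_0>0$ and $8\le\nu\le\infty$, then $0<\beta_\nu^\star<\beta_0$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $1\le m\le n-2$, $\bm y_f\ne0$, and $j\in\J$.

\noindent\textup{(i)} For $1<\nu\le\infty$, every $L\in\G_\nu$ satisfies $\risk\ge\best_\nu\ge\best_\infty$. Furthermore,
\begin{equation}\label{eq:sandwich}
\kap\,s\sqrt{1-\tfrac1{n-m}}\le\best_\infty\le\kap\,s\sqrt{1-\tfrac1n}.
\end{equation}

\noindent\textup{(ii)} If $m\le n-3$ or $m=1$, then
\[
\inf_{L\in\G_\infty}\risk=\best_\infty .
\]
The infimum is attained if and only if $\one_m^\top\bm y_f=0$.

\noindent\textup{(iii)} If $8\le\nu<\infty$ and the observation is balanced, then
\[
\min_{L\in\G_\nu}\risk=\best_\nu .
\]
The network \eqref{eq:design} with $p=(\theta_\nu(\beta_\nu^\star)-1)/\beta_\nu^\star$ is optimal.
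\end{theorem}

By \eqref{eq:sandwich}, the limit in (ii) is of order $b\sqrt\tau$, however large the observed failures are. Unless the observations sum to zero, $L_{\rm c}$ is not optimal there.

Outside the hypotheses of (ii) and (iii), we do not determine the exact value. The next lemma bounds it from above. It also shows that the restriction on $m$ in (ii) cannot be removed.

\begin{lemma}\label{lem:outside}
\textup{(i)} For $1<\nu<\infty$, the network $L_\nu(M_n\bm e_j/\|M_n\bm e_j\|)$ belongs to $\G_\nu$. For every $\I\not\ni j$ with $m\le n-2$ and every $\bm y_f$, it satisfies
\[
\risk\le\kap\sigma_{\min}+\frac{|\one_m^\top\bm y_f|}{\nu(r-1)} .
\]

\noindent\textup{(ii)} Let $n\ge4$, $m=n-2$, and $\bm y_f=\eta\one_m$. For all sufficiently small $\eta>0$, we have $\inf_{L\in\G_\infty}\risk>\best_\infty$.
\end{lemma}

\subsection{Best Achievable Risk with a Single Failure}

Let $\I=\{i\}$ and $y_f>0$, and suppose that $\lambda_k\tau\in\bar S$ for all $k\ge2$. In terms of $\AVAR$, the lower bounds of \cite[Theorem~5]{liu2026} are
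\begin{equation}\label{eq:old}
\begin{cases}
\min\{\kappa_\varepsilon\sigma_{\min},\,y_f/\sqrt{\bar\nu}\}&\text{if }\sigma_{ij}>0,\\
0&\text{if }\sigma_{ij}<0,\\
\kap\sigma_{\min}&\text{if }\sigma_{ij}=0.
\end{cases}
\end{equation}
Under the same hypotheses, the exact values are as follows.

\begin{corollary}\label{cor:single}
Let $n\ge3$, $\I=\{i\}$, and $y_f>0$, so that $\beta_0^2=1/(n(n-2))$. Set
\[
\mathfrak A^\circ=\kap\,s\sqrt{\tfrac{n-2}{n-1}\,\theta_{\bar\nu}(\beta_0)} .
\]
Consider the networks with $\lambda_k\tau\in\bar S$ for all $k\ge2$.

\noindent\textbf{Case 1:} Over those with $\sigma_{ij}>0$, the infimum of the risk is $\mathfrak A^\circ$, and it is not attained.

\noindent\textbf{Case 2:} Over those with $\sigma_{ij}<0$, the minimum is $\best_{\bar\nu}$.

\noindent\textbf{Case 3:} Over those with $\sigma_{ij}=0$, the minimum is $\mathfrak A^\circ$.

\noindent These values satisfy $\mathfrak A^\circ>\kap\sigma_{\min}$ and
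\[
\kap\sigma_{\min}\sqrt{1-(n-1)^{-2}}<\best_{\bar\nu}<\mathfrak A^\circ .
\]
\end{corollary}

All three bounds in \eqref{eq:old} are strictly improved, although the third was already very close to exact. Case~2 matters most for design. The optimal networks belong to it, and \eqref{eq:old} gives no positive limit when the designer is free to choose the sign of $\sigma_{ij}$.

\subsection{Best Achievable Risk for a Group of Agents}

The networks above protect the chosen agent at the expense of others. The next result shows how far this trade can be taken.

\begin{theorem}\label{thm:group}
Let $1\le m\le n-2$ and $\bm y_f\ne0$.

\noindent\textup{(i)} If $\T\subset\J$ and $1\le|\T|\le r-2$, then
\[
\inf_{L\in\G_\infty}\max_{j\in\T}\risk=\best_\infty .
\]

\noindent\textup{(ii)} For the set of all unobserved agents,
\[
\min_{L\in\G_\infty}\max_{j\in\J}\risk=\Phi(\mu_0,s\rho)\ge\frac{|\one_m^\top\bm y_f|}{n-m}.
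\]
For given $m$ and $\bm y_f$, the complete graph $L_{\rm c}$ is the only network that attains this minimum for every choice of $\I$.
\end{theorem}

Thus, if two agents may be left unprotected and no margin is imposed, the risk of the others can be kept bounded as the failures grow. If all must be protected, the largest risk grows linearly with $|\one_m^\top\bm y_f|$. For $m=1$, part (ii) shows that the complete-graph value in \cite[Corollary~1]{liu2026} is a minimax value over all graphs.

\subsection{Best Achievable Risk Under Range-Bounded Information}

Suppose that we only learn that some agent in $\I$ has crossed a threshold $h>0$. This is the event $\mathcal O=\{\max_{i\in\I}|\bar y_i|>h\}$, considered for $m=1$ in \cite[Section~V-A]{liu2026}. Let $\mathfrak A_\varepsilon^{\mathcal O,j}$ be the $\AVAR_\varepsilon$ of $|\bar y_j|$ under the conditional law given $\mathcal O$.

\begin{theorem}\label{thm:range}
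For $1\le m\le n-2$, $j\in\J$, and $h>0$,
\[
\inf_{L\in\G_\infty}\mathfrak A_\varepsilon^{\mathcal O,j}=\kap\sigma_{\min}.
\]
\end{theorem}

\section{Case Studies}\label{sec:case}

We evaluate the formulas for $n=20$, $\tau=0.05$, $\varepsilon=0.1$, and the margin $\bar S$. No simulation is involved. Setting~A has $b=0.01$ and $y_f=4$, as in \cite{liu2026}. Setting~B has $b=4$ and $y_f=2$, as in \cite{liu2023}.

\begin{table}[h]
\centering
\caption{Limits on $\AVAR$ for one failure. The intervals come from the inequalities in Corollary~\ref{cor:single}.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Setting & Sign & Bound \eqref{eq:old} & Exact limit\\
\midrule
A (units of $10^{-3}$) & $\sigma_{ij}>0$ & $4.734$ & $5.564$\\
 & $\sigma_{ij}<0$ & $0$ & in $[5.556,5.565]$\\
 & $\sigma_{ij}=0$ & $5.564$ & $5.564$\\
\midrule
B & $\sigma_{ij}>0$ & $0.098$ & $2.226$\\
 & $\sigma_{ij}<0$ & $0$ & in $[2.222,2.226]$\\
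 & $\sigma_{ij}=0$ & $2.226$ & $2.226$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\underline{One Failure:}
In Table~\ref{tab}, the sign of the correlation changes the exact limit by less than $0.2\%$. The large differences among the cases of \eqref{eq:old} therefore reflect slack in that bound.

\noindent\underline{Eight Failures:}
In Setting~A, take $\bm y_f=4\cdot\one_8$, which is balanced. The least risk of a designated agent lies between $\kap s\rho\approx5.47\times10^{-3}$ and $F_{\bar\nu}(\beta_0)\approx5.56\times10^{-3}$. In contrast, Theorem~\ref{thm:group} shows that every network leaves some unobserved agent with risk at least $8/3$.

\section{Conclusion}

For $m\le n-3$ observed agents and no stability margin, the best achievable cascading risk equals the value of a scalar convex program. With a margin $\nu\ge8$, the corresponding program is exact for balanced observations. This includes the whole single-failure setting of \cite{liu2026}. Three exact values remain open: the case $m=n-2\ge2$, a finite margin outside the hypotheses of Theorem~\ref{thm:main}(iii), and the protection of exactly $n-m-1$ agents. Our networks are dense, and limits under a bound on the number of links also remain to be studied.

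\appendix

\noindent\underline{\bf Proof of Lemma \ref{lem:cov}:}
The covariance formula is \cite[Lemma~1]{liu2026}. Monotonicity follows from $(\log f)'(x)=1/\cos x-1/x$. The limits follow from $f(x)=(1+\sin x)/(2x\cos x)$. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Lemma \ref{lem:phi}:}
For $X=|\mu+\sigma Z|$, the expression minimized in \eqref{eq:ru} is jointly convex and positively homogeneous in $(\mu,\sigma,\gamma)$, and it is even in $\mu$. These properties pass to $\Phi$. The minimizer $\gamma>0$ solves $\Pro(X>\gamma)=\varepsilon$, so it is smooth in $(\mu,\sigma)$ by the implicit function theorem. Differentiating at the minimizer gives
\begin{align*}
\varepsilon\,\partial_\mu\Phi&=\Pro\big(Z>\tfrac{\gamma-\mu}\sigma\big)-\Pro\big(Z>\tfrac{\gamma+\mu}\sigma\big),\\
\varepsilon\,\partial_\sigma\Phi&=\varphi\big(\tfrac{\gamma-\mu}\sigma\big)+\varphi\big(\tfrac{\gamma+\mu}\sigma\big).
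\end{align*}
This proves the sign statements. The two probabilities sum to $\varepsilon$, so $|\partial_\mu\Phi|\le1$. Finally, $\Phi(0,\sigma)=\kap\sigma$ by symmetry, and $\Phi\ge\E X\ge|\mu|$. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Theorem \ref{thm:assign}:}
Let $d=\operatorname{rank}D$. If $d=0$, take $L_{\rm c}$. Otherwise choose a set $\mathcal H$ of $d+1$ agents outside $\V$. Let the columns of $H\in\R^{n\times d}$ be an orthonormal basis of the vectors in $\one_n^\perp$ supported on $\mathcal H$. The off-diagonal entries of $HH^\top$ equal $-1/(d+1)$ within $\mathcal H$ and vanish elsewhere.

Factor $D=Y_0Y_0^\top$, where $Y_0$ has $d$ columns. Extend $Y_0$ to $Y\in\R^{n\times d}$ with $\one_n^\top Y=0$, using one row outside $\V$ to cancel the column sums. For $a>0$, put
\[
Y_a=Y+aH,\qquad C_a=M_n+Y_aY_a^\top .
\]
Since $H$ vanishes on $\V$, we have $(C_a)_\V=(M_n)_\V+D$ for every $a$. Also $C_a\one_n=0$, and the eigenvalues of $C_a$ on $\one_n^\perp$ are at least one. Define a symmetric matrix $L_a$ by $L_a\one_n=0$ and $\tau L_a=\psi(C_a)$ on $\one_n^\perp$.

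As $a\to\infty$, we have $Y_a/a\to H$. Thus $Y_a$ eventually has rank $d$, and all $d$ nonzero eigenvalues of $Y_aY_a^\top$ tend to infinity. The projector $\Pi_a=Y_a(Y_a^\top Y_a)^{-1}Y_a^\top$ tends to $HH^\top$. The matrix $\tau L_a$ acts as $\omega$ on the range of $M_n-\Pi_a$, and its eigenvalues on the range of $\Pi_a$ tend to $\pi/2$. Therefore
\[
\tau L_a\longrightarrow\omega M_n+(\pi/2-\omega)HH^\top .
\]
Every off-diagonal entry of the limit is at most $-\omega/n$. Hence, for a sufficiently large finite $a$, the matrix $L_a$ is a Laplacian with all gains positive. The nonzero eigenvalues of $\tau L_a$ lie in $[\omega,\pi/2)$, so $L_a\in\G_\infty$. Lemma~\ref{lem:cov} gives $\Sigma=s^2C_a$, as required.

If $|\V|<n/2$, every $D\succeq0$ meets the rank condition. Together with \eqref{eq:band}, this proves the last claim. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Lemma \ref{lem:two}:}
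The matrix is symmetric with zero row sums. Its gains satisfy
\[
\tau k_{il}=\frac{\psi(\nu)}n+(\psi(\nu)-\omega)z_iz_l\ge\frac{15\omega-7\psi(\nu)}{8n}>0,
\]
because $15\omega>11>7\pi/2$. The matrix $\tau L_\nu(\bm z)$ has eigenvalue $\omega$ on $\bm z$ and eigenvalue $\psi(\nu)$ on $\{\one_n,\bm z\}^\perp$. Lemma~\ref{lem:cov} gives the covariance. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Theorem \ref{thm:region}:}
Let $\mathcal E$ be the space of vectors in $\one_n^\perp$ that are constant on $\J$. Then $\bm u\in\mathcal E$ and $\bm v\perp\mathcal E$. Projecting $\bar{\bm y}$ onto $\mathcal E$ replaces its entries on $\J$ by their average. Thus $\bar{\bm y}_{\I}=\bm y_f$ holds exactly when this projection is $R\bm u$. In that case,
\[
\bar y_j=\mu_0+\rho\,\bm v^\top\bar{\bm y}.
\]

Let $C$ be the compression of $\Sigma/s^2$ to $\mathcal E\oplus\R\bm v$, and let $P=C^{-1}$ on that space. The projection of $\bar{\bm y}$ onto this space has density proportional to $\exp(-\bm\xi^\top P\bm\xi/(2s^2))$. Substitute $\bm\xi=R\bm u+a\bm v$ and complete the square in $a$. Comparing with \eqref{eq:coord} gives
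\begin{equation}\label{eq:P}
\bm v^\top P\bm v=1/\theta,\qquad\bm u^\top P\bm v=-\beta/\theta .
\end{equation}
This computation applies to any centered Gaussian law that is supported and nondegenerate on $\one_n^\perp$.

\emph{Part (i).} By \eqref{eq:band}, the spectrum of $P$ lies in $[1/\nu,1]$. Hence $1\le\theta\le\nu$ and $(I-P)(P-I/\nu)\succeq0$. By Bessel's inequality and \eqref{eq:P},
\[
\frac{1+\beta^2}{\theta^2}\le\|P\bm v\|^2\le\Big(1+\frac1\nu\Big)\frac1\theta-\frac1\nu .
\]
Multiplying by $\theta^2$ gives \eqref{eq:ellipse}. If $\theta=1$, then $\beta=0$. If $\theta>1$, then $\beta^2<\theta-1$. Every $L\in\G_\infty$ lies in $\G_\nu$ for some finite $\nu$, so its pair belongs to $\mathbb W$.

\emph{Part (ii).} The network $L_{\rm c}$ produces $(0,1)$ at every unobserved agent. For $\theta>1+\beta^2$ and $j\in\T$, put
\[
\bm\xi^{(j)}=a_1\bm u+a_2\bm v,\qquad(a_1,a_2)=\frac{(\beta,\ \theta-1)}{\sqrt{\theta-1-\beta^2}},
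\]
where $\bm v$ is the vector belonging to $j$. Consider the auxiliary Gaussian law with covariance $s^2(M_n+\bm\xi^{(j)}\bm\xi^{(j)\top})$. For this law,
\[
P=I-\frac{\bm\xi^{(j)}\bm\xi^{(j)\top}}{1+a_1^2+a_2^2}.
\]
By \eqref{eq:P}, its pair at agent $j$ is
\[
\Big(\frac{a_1a_2}{1+a_1^2},\ 1+\frac{a_2^2}{1+a_1^2}\Big)=(\beta,\theta).
\]

Let $\V=\I\cup\T$, so that $|\V|\le n-2$. Define $\bm\xi\in\R^\V$ to equal $a_1\bm y_f/R$ on $\I$ and $a_1\mu_0/R+a_2\rho$ on $\T$. It agrees with $\bm\xi^{(j)}$ on $\I\cup\{j\}$ for each $j\in\T$. Apply Theorem~\ref{thm:assign} with $D=\bm\xi\bm\xi^\top$. On each set $\I\cup\{j\}$, the resulting network has the same marginal as the corresponding auxiliary law. It therefore produces $(\beta,\theta)$ at every $j\in\T$.

\emph{Part (iii).} A balanced observation has $\beta_0>0$. Write $p=q\beta_0$ with $0\le q\le5/4$. Put $\bm\zeta=\rho(\bm v-p\bm u)$ and $\bm z=\bm\zeta/\|\bm\zeta\|$. Then
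\[
\|\bm\zeta\|^2=\rho^2(1+q^2\beta_0^2),\qquad\zeta_j=\rho^2(1+q\beta_0^2).
\]
The other entries are
\begin{align*}
\bm\zeta_{\I}&=-q|\mu_0|\bm y_f/R^2,\\
\zeta_l&=-\big(1-q(r-1)\beta_0^2\big)/r,\qquad l\in\J\setminus\{j\}.
\end{align*}
They are all nonpositive, since $q(r-1)\beta_0^2\le qm/n\le1/2$ by \eqref{eq:beta0}. So only products involving $z_j$ can be negative, and for $l\ne j$,
\[
-z_lz_j=|\zeta_l|\,\frac{1+q\beta_0^2}{1+q^2\beta_0^2}.
\]
For $l\in\J\setminus\{j\}$, we have $|\zeta_l|\le(1-q\beta_0^2)/r$. Hence
\[
-z_lz_j\le\frac1r\le\frac5{3n}<\frac{15}{8n}.
\]
For $l\in\I$, balance and \eqref{eq:beta0} give
\[
|\zeta_l|\le\frac{3qr\mu_0^2}{2mR^2}=\frac{3q(r-1)\beta_0^2}{2m}\le\frac{3q}{2n},
\]
and therefore
\[
-z_lz_j\le\frac3{2n}\cdot\frac{q+q^2\beta_0^2}{1+q^2\beta_0^2}\le\frac{3\max\{q,1\}}{2n}\le\frac{15}{8n}.
\]
Lemma~\ref{lem:two} now shows that \eqref{eq:design} belongs to $\G_\nu$.

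Since $\bm z\in\mathcal E\oplus\R\bm v$, we have $P=\nu^{-1}I+(1-\nu^{-1})\bm z\bm z^\top$. By \eqref{eq:P},
\[
\beta=\frac{(\nu-1)p}{\nu+p^2},\qquad\theta=\frac{\nu(1+p^2)}{\nu+p^2}=1+p\beta .
\]
These values give equality in \eqref{eq:ellipse}. As $p^2\le\nu$, we have $\theta\le(\nu+1)/2$, so $\theta$ is the smaller root $\theta_\nu(\beta)$. Finally, $\beta$ is continuous in $p$ and vanishes at $p=0$. At $q=5/4$, the bounds $\beta_0^2\le2/5$ and $\nu\ge8$ give
\[
\frac\beta{\beta_0}\ge\frac{10\nu-10}{8\nu+5}>1 .
\]
This proves the last claim. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Lemma \ref{lem:F}:}
The function $\sqrt{1+\beta^2}$ is even and strictly convex. For finite $\nu$, put $x=2\sqrt{\nu(1+\beta^2)}$. Squaring verifies that
\[
2\sqrt{\theta_\nu(\beta)}=\sqrt{\nu+1+x}-\sqrt{\nu+1-x}.
\]
The right side is strictly increasing and convex in $x\in[0,\nu+1]$. Hence $\sqrt{\theta_\nu}$ is even and strictly convex for every $\nu$. Since $\Phi$ is convex and strictly increasing in $\sigma$, the function $F_\nu$ is strictly convex. Its domain is compact for finite $\nu$, and $F_\infty(\beta)\ge\kap s\rho\sqrt{1+\beta^2}$. So a unique minimizer exists.

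If $\beta_0=0$, then $F_\nu$ is even and the minimizer is zero. Let $\beta_0>0$ and $\nu\ge8$. The domain then contains $[-1,1]$, and $\beta_0<1$. The derivative of $\sqrt{\theta_\nu}$ vanishes at $0$ and is positive at $\beta_0$. Lemma~\ref{lem:phi} gives $F_\nu'(0)<0<F_\nu'(\beta_0)$. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Theorem \ref{thm:main}:}
By \eqref{eq:coord} and homogeneity,
\begin{equation}\label{eq:riskcoord}
\risk=\rho\,\Phi\big(R(\beta-\beta_0),s\sqrt\theta\big).
\end{equation}
This expression is continuous in $(\beta,\theta)$ and strictly increasing in $\theta$.

\emph{Part (i).} Theorem~\ref{thm:region}(i) gives $\risk\ge F_\nu(\beta)\ge\best_\nu$. Since $\theta_\nu\ge\theta_\infty$, we also have $\best_\nu\ge\best_\infty$. Lemma~\ref{lem:phi} gives $F_\infty\ge\kap s\rho$. By \eqref{eq:beta0},
\[
F_\infty(\beta_0)=\kap s\rho\sqrt{1+\beta_0^2}\le\kap\sigma_{\min}.
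\]
This proves \eqref{eq:sandwich}.

\emph{Part (iii).} By Lemma~\ref{lem:F}, $0<\beta_\nu^\star<\beta_0$. Theorem~\ref{thm:region}(iii) provides a network with pair $(\beta_\nu^\star,\theta_\nu(\beta_\nu^\star))$, whose risk is $\best_\nu$. The relation $\theta=1+p\beta$ identifies $p$.

\emph{Part (ii).} If $m\le n-3$, Theorem~\ref{thm:region}(ii) provides the pairs $(\beta_\infty^\star,\theta_\infty(\beta_\infty^\star)+\delta)$ for all $\delta>0$. Their risks tend to $\best_\infty$ as $\delta\to0$. If $m=1$, part (iii) provides, for large $\nu$, a network with risk $\best_\nu\le F_\nu(\beta_\infty^\star)$. The right side tends to $\best_\infty$ as $\nu\to\infty$.

A network attaining the infimum must have the pair $(\beta_\infty^\star,\theta_\infty(\beta_\infty^\star))$. This pair lies in $\mathbb W$ only if $\beta_\infty^\star=0$, which by Lemma~\ref{lem:F} means $\beta_0=0$. In that case $L_{\rm c}$ attains it. \hfill$\square$

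\medskip
\noindent\underline{\bf Proof of Lemma \ref{lem:outside}:}
\emph{Part (i).} The vector $\bm z=M_n\bm e_j/\|M_n\bm e_j\|$ has $z_j^2=(n-1)/n$. For $i,l\ne j$, it has $z_iz_j=-1/n$ and $z_iz_l=1/(n(n-1))$. Lemma~\ref{lem:two} applies and gives, for $i\ne j$,
\begin{equation}\label{eq:hub}
\sigma_j=\sigma_{\min},\qquad\sigma_{ij}=-\frac{s^2}n,\qquad\sigma_i^2\ge\nu s^2\,\frac{n-2}{n-1}.
\end{equation}
It also gives $\Sigma_{\I}\one_m=(s^2\Delta/n)\one_m$, where
\[
\Delta=\nu r-\frac{(\nu-1)m}{n-1}>\nu(r-1).
\]
Hence $\tilde\mu=-\one_m^\top\bm y_f/\Delta$ and $\tilde\sigma\le\sigma_{\min}$. The claim follows from Lemma~\ref{lem:phi}.

\emph{Part (ii).} Write $\J=\{j,l\}$, $\beta=\beta_\infty^\star$, and $\theta=1+\beta^2$. Here $\beta_0=\sqrt{m/n}$ and $0<\beta<\beta_0$. As $\eta\to0$,
\[
\kap s\rho\sqrt\theta\le F_\infty(\beta)\le F_\infty(0)\longrightarrow\kap s\rho,
\]
so $\beta\to0$. Since $\omega<\pi/4$ and $n\ge4$, every sufficiently small $\eta$ satisfies
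\begin{equation}\label{eq:positive}
\Big(\frac\pi2-\omega\Big)\frac{1-\beta^2\beta_0^2}{2\theta}-\frac\pi{2n}>0 .
\end{equation}

Fix such an $\eta$, and suppose that the risks of a sequence of networks tend to $\best_\infty$. Their pairs lie in $\mathbb W$, and they are bounded by \eqref{eq:riskcoord} and Lemma~\ref{lem:phi}. Strict monotonicity in \eqref{eq:riskcoord} and Lemma~\ref{lem:F} show that the only limit point is $(\beta,\theta)$. Along a subsequence, $\tau L$ converges to a Laplacian $K$ with nonnegative gains and spectrum in $[0,\pi/2]$.

Extend $g=\underline f/f$ continuously by $g(0)=g(\pi/2)=0$. Since $r=2$, we have $\mathcal E\oplus\R\bm v=\one_n^\perp$, so the operator in \eqref{eq:P} is the restriction of $g(\tau L)$. Its limit $P=g(K)$ satisfies \eqref{eq:P} and $0\preceq P\preceq I$. Thus
\[
\frac1\theta=\frac{1+\beta^2}{\theta^2}\le\|P\bm v\|^2\le\bm v^\top P\bm v=\frac1\theta .
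\]
Put $\bm z=\bm v-\beta\bm u$ and $\bm z'=\bm u+\beta\bm v$. Equality in the first inequality gives $P\bm v=\bm z/\theta$. Equality in the second gives $P^2\bm v=P\bm v$. Hence $P\bm z=\bm z$, which implies $K\bm z=\omega\bm z$. Since $\theta\bm v=\bm z+\beta\bm z'$ and $\beta>0$, we also get $P\bm z'=0$.

The entries of $\bm z$ on $\I$ are negative, and
\[
z_j=\frac{1+\beta\beta_0}{\sqrt2}>0,\qquad z_l=-\frac{1-\beta\beta_0}{\sqrt2}<0 .
\]
A Laplacian eigenvector with nonzero eigenvalue sums to zero on each connected component. Every component of the graph of $K$ must therefore contain $j$, so this graph is connected. Together with $g(K)\bm z'=0$ and $\bm z'\perp\one_n$, this gives $K\bm z'=\frac\pi2\bm z'$.

The orthogonal vectors $\one_n,\bm z,\bm z'$ span the three-dimensional space of vectors that are constant on $\I$. This space contains $\bm e_j$, so
\[
K\bm e_j=\frac\pi2M_n\bm e_j-\Big(\frac\pi2-\omega\Big)\frac{z_j}\theta\,\bm z .
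\]
The entry $K_{lj}$ is thus the left side of \eqref{eq:positive}. It is positive, which contradicts the nonnegativity of the gains. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Corollary \ref{cor:single}:}
Since $\tilde\mu=\sigma_{ij}y_f/\sigma_i^2$, the sign of $\sigma_{ij}$ is that of $\beta-\beta_0$. Every network considered lies in $\G_{\bar\nu}$, so its risk is at least $F_{\bar\nu}(\beta)$. By Theorem~\ref{thm:region}(iii), the networks \eqref{eq:design} attain this value for each $\beta\in[0,\beta_1]$, where $\beta_1>\beta_0$. They belong to the class considered, because their values of $\lambda_k\tau$ for $k\ge2$ are $\omega$ and $\psi(\bar\nu)=\pi/2-10^{-3}$.

By Lemma~\ref{lem:F}, $F_{\bar\nu}$ has its minimum in $(0,\beta_0)$ and is strictly increasing to the right of it. Since $F_{\bar\nu}(\beta_0)=\mathfrak A^\circ$, the three cases follow, and $\best_{\bar\nu}<\mathfrak A^\circ$.

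The inequality $\theta_{\bar\nu}(\beta_0)>1+\beta_0^2$ and equality in \eqref{eq:beta0} give $\mathfrak A^\circ>\kap\sigma_{\min}$. Finally, $\theta_{\bar\nu}(\beta_{\bar\nu}^\star)>1$ gives $\best_{\bar\nu}>\kap s\rho$, and $s\rho=\sigma_{\min}\sqrt{1-(n-1)^{-2}}$. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Theorem \ref{thm:group}:}
\emph{Part (i).} The lower bound is Theorem~\ref{thm:main}(i). For the upper bound, use Theorem~\ref{thm:region}(ii) to produce $(\beta_\infty^\star,\theta_\infty(\beta_\infty^\star)+\delta)$ at all agents of $\T$, and let $\delta\to0$.

\emph{Part (ii).} Let $\tilde\mu_j$ and $\tilde\sigma_j$ be the conditional statistics of agent $j$. The deviations sum to zero, so $\sum_{j\in\J}\tilde\mu_j=r\mu_0$. Theorem~\ref{thm:region}(i) gives $\tilde\sigma_j\ge s\rho$. By Lemma~\ref{lem:phi} and Jensen's inequality,
\[
\max_{j\in\J}\Phi(\tilde\mu_j,\tilde\sigma_j)\ge\Phi\Big(\mu_0,\frac1r\sum_{j\in\J}\tilde\sigma_j\Big)\ge\Phi(\mu_0,s\rho).
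\]
The network $L_{\rm c}$ gives equality, and $\Phi(\mu_0,s\rho)\ge|\mu_0|$.

Conversely, equality forces $\theta=1$ at every $j\in\J$. Then \eqref{eq:P} and $P\preceq I$ give $P\bm v=\bm v$, so $\bm v^\top\Sigma\bm v=s^2$. By Lemma~\ref{lem:cov}, $\tau L\bm v=\omega\bm v$. Subtracting these identities for $j,l\in\J$ yields
\[
\tau L(\bm e_j-\bm e_l)=\omega(\bm e_j-\bm e_l).
\]
Since $m\le n-2$, every pair of agents is unobserved for some choice of $\I$. Equality for all choices therefore implies $L=L_{\rm c}$. \hfill$\square$

\medskip
\noindent\underline{\bf Proof of Theorem \ref{thm:range}:}
For a centered Gaussian vector $(X_1,\dots,X_k)$ and positive numbers $c_i$, \v{S}id\'ak's inequality \cite[Theorem~1]{sidak1967} states that the events $B_i=\{|X_i|\le c_i\}$ satisfy
\[
\Pro(B_1\cap\dots\cap B_k)\ge\Pro(B_1)\,\Pro(B_2\cap\dots\cap B_k).
\]
Thus $\{|\bar y_j|\le a\}$ and the complement of $\mathcal O$ are nonnegatively correlated. The same holds for the complements of these two events, so
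\[
\Pro(|\bar y_j|>a\mid\mathcal O)\ge\Pro(|\bar y_j|>a)\qquad\text{for all }a>0 .
\]
By \eqref{eq:ru} and \eqref{eq:band}, $\mathfrak A_\varepsilon^{\mathcal O,j}\ge\kap\sigma_j\ge\kap\sigma_{\min}$.

For the converse, take the networks of Lemma~\ref{lem:outside}(i) and let $\nu\to\infty$. By \eqref{eq:hub}, $\bar y_j\sim\N(0,\sigma_{\min}^2)$ for every $\nu$, and $\Pro(\mathcal O)\to1$. Choose $\gamma$ with $\Pro(|\bar y_j|>\gamma)=\varepsilon$. Then \eqref{eq:ru} gives
\[
\mathfrak A_\varepsilon^{\mathcal O,j}\le\gamma+\frac{\E(|\bar y_j|-\gamma)_+}{\varepsilon\,\Pro(\mathcal O)}\longrightarrow\kap\sigma_{\min},
\]
which matches the lower bound. \hfill$\square$

\end{document}
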